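# The Minimax Regret of Online Markov Decision Processes under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study an agent that controls a known finite Markov decision process along a single trajectory. An oblivious adversary changes the rewards at every step, and the agent sees only the rewards it collects. With $S$ states, $A$ actions, mixing time $\tau$ and stationary probabilities at least $\beta$, Neu, György, Szepesvári and Antos obtained regret of order $\sqrt{\tau^3AT\ln A\ln T/\beta}$ for large $T$. We prove the bound $O\big(\sqrt{S(A+\tau\ln A)T}\big)$ for every $T$, with a universal constant, no condition on $\beta$, and a weaker mixing assumption. We also prove a lower bound of order $\min\{T,\sqrt{S(A+\tau\ln\min\{A,S\})T}\}$. This determines the minimax regret up to constant factors whenever $A$ is at most polynomial in $S$, and shows that the one remaining logarithm is then necessary.**

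## I. Introduction

An online Markov decision process (MDP) combines known controlled dynamics with rewards that follow no model. The agent is judged by its *regret*, the amount by which its expected total reward falls short of that of the best stationary policy in hindsight. The problem was introduced by Even-Dar et al. [12] with each reward function revealed after use. We consider *bandit feedback*, under which only the collected reward is revealed.

To our knowledge, the best published guarantee for this setting is that of Neu et al. [18]. Its dependence on the horizon is optimal apart from a factor $\sqrt{\ln T}$. However, it needs every policy to give every state a stationary probability of at least $\beta$. This number is at most $1/S$, and it may be exponentially small or zero. Table I compares that guarantee with ours.

| paper | feedback | needs $\beta>0$ | order of regret |
|---|---|---|---|
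| Even-Dar et al. [12], as analysed in [18] | full | no | $\sqrt{\tau^3T\ln A}$ |
| Cardoso et al. [4] | full | no | $\tilde O(\sqrt{\tau T})$ |
| Neu et al. [18] | bandit | yes | $\sqrt{\tau^3AT\ln A\ln T/\beta}$ |
| this paper, upper bound | bandit | no | $\sqrt{S(A+\tau\ln A)T}$ |
| this paper, lower bound | bandit | holds even for $\beta\asymp1/S$ | $\sqrt{S(A+\tau\ln\min\{A,S\})T}$ |

TABLE I. Known transitions, one trajectory, large $T$.

The upper bound has to reconcile two demands. Accurate importance weights require the policy to be fixed about $\tau\ln T$ steps in advance, as in [18]. Yet reacting that late is itself a source of $\ln T$ in the regret. Our agent keeps the long delay nearly all the time. On rare random occasions it plays a greatly amplified copy of a recent update, which we call a *preview*. In expectation, previews recover what the delay loses. An entropy penalty on mixtures of deterministic policies makes the amplification feasible.

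The lower bound couples the rewards at different states so that reacting quickly to an observed reward brings no profit. At each state, the agent then faces an $A$-way test that receives one useful observation in about $\tau S$ steps.

Related problems have seen much progress. For episodic MDPs, optimization over occupancy measures removes the positivity assumption [11, 23], and the case of unknown transitions was recently settled up to logarithms [17, 22]. Those results rely on restarts. Along one trajectory, Ghasemi et al. [14] give sublinear regret with high probability. Without mixing, regret of order $T^{2/3}$ can be unavoidable [10]; see also [7, 9].

Sections II and III give the model and the assumptions. Section IV describes the algorithm and states the results, which are proved in Section V.

## II. Notation and problem definition

The state space $\mathcal X$ has $S$ elements and the action set $\mathcal A$ has $A\ge2$ elements. The kernel $P(x'|x,a)$ is known. Distributions are row vectors, and $e_x$ is the unit vector at $x$. Products, ratios, minima and square roots of vectors are taken coordinatewise. For positive probability vectors, let
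$$\mathsf d(p,p')=\sum_i(p'_i-p_i)\ln(p'_i/p_i)$$
be the symmetrized relative entropy. It does not increase under Markov kernels, and
$$\|p-p'\|_1^2\le \mathsf d(p,p'),\qquad 4\|\sqrt p-\sqrt{p'}\|_2^2\le \mathsf d(p,p').\tag{1}$$

### A. Online learning in MDPs

Reward functions $r_t:\mathcal X\times\mathcal A\to[0,1]$ are fixed in advance, and $x_1$ has an arbitrary distribution. At step $t$ the agent sees $x_t$, chooses $a_t$, observes $r_t(x_t,a_t)$, and moves to $x_{t+1}\sim P(\cdot|x_t,a_t)$.

A *policy* is a stationary randomized rule $\pi(a|x)$. Let $\widehat R_T$ and $R_T^\pi$ be the expected total rewards of the agent and of $\pi$ over $T$ steps, from the same initial distribution. The regret is
$$\hat L_T=\sup_\pi R_T^\pi-\widehat R_T .$$
We write $\ell_t=1-r_t$ for the losses.

## III. Assumptions on the transition probability kernel

Let $P^\pi$ be the state transition matrix of $\pi$, and $\mu^\pi_{\rm st}$ its stationary distribution. The assumptions of [18] are the following.

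**Assumption A1:** $\|(\mu-\mu')P^\pi\|_1\le e^{-1/\tau}\|\mu-\mu'\|_1$ for all policies $\pi$ and distributions $\mu,\mu'$.

**Assumption A2:** $\mu^\pi_{\rm st}(x)\ge\beta>0$ for all $\pi$ and $x$.

Our lower bound holds under both. Our upper bounds use only a weaker condition.

**Assumption A0:** For a known integer $B\ge1$, all policies $\pi$ and all distributions $\mu,\mu'$,
$$\|(\mu-\mu')(P^\pi)^B\|_1\le\tfrac14\|\mu-\mu'\|_1 .$$

Assumption A1 implies A0 with $B=\max\{1,\lceil\tau\ln4\rceil\}\le1+2\tau$. By compactness, A0 holds for some $B$ whenever each policy has a single recurrent class and that class is aperiodic. Transient states are allowed.

## IV. Learning in online MDPs under bandit feedback

### A. Preliminaries

The occupancy measure of $\pi$ is $q^\pi(x,a)=\mu^\pi_{\rm st}(x)\pi(a|x)$. These measures form the polytope $\mathcal Q$ of probability vectors satisfying
$$\sum_aq(x',a)=\sum_{x,a}q(x,a)P(x'|x,a)\qquad\text{for all }x'.$$
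For $q\in\mathcal Q$, let $\mu[q]$ be its state marginal. Let $\pi[q]$ be its conditional distribution of actions, taken uniform where $\mu[q]$ vanishes. Put $P[q]=P^{\pi[q]}$, so that $\mu[q]$ is stationary for $P[q]$.

A finite unichain MDP has a deterministic average-optimal policy [20, Ch. 8]. Thus every linear function on $\mathcal Q$ is minimized at some $q^\pi$ with $\pi$ deterministic.

Let $\mathcal Z$ be the set of pairs $(x,a)$ at which some $q\in\mathcal Q$ is positive. Estimates and regularizers are defined on these coordinates only.

We cut time into $K=\lceil T/B\rceil$ blocks $\mathcal I_1,\dots,\mathcal I_K$ of length $B$, and set $\ell_t=0$ for $t>T$. Block $k$ starts at time $t_k$ in state $y_k$. Its mean loss is $\bar\ell_k=B^{-1}\sum_{t\in\mathcal I_k}\ell_t$, with $\bar\ell_k=0$ for $k>K$.

### B. The algorithm

Fix an integer $m\ge2$ and put $\eta=4^{-m}$. With the Bose–Einstein entropy $H(v)=(1+v)\ln(1+v)-v\ln v$, define
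$$\phi(u)=-H(Su)-\frac{H(SAu)}B,\qquad\text{so that}\qquad \phi''(u)=\frac{S}{u(1+Su)}+\frac{SA}{Bu(1+SAu)} .\tag{2}$$
Note that $\phi''(u)$ decreases and $u^2\phi''(u)$ increases in $u$.

The algorithm optimizes over a polytope $\mathcal P$ with a linear map $q(\cdot):\mathcal P\to\mathcal Q$. Its regularizer is
$$\Psi(p)=\psi(p)+\sum_{(x,a)\in\mathcal Z}\phi\big(q(p)(x,a)\big).$$
It also uses probabilities $\rho_1,\dots,\rho_m$, and points $z_{s,j}\in\mathcal Q$ computed from the iterates $p_s,p_{s+1}$. We specify these ingredients below.

---

**Algorithm 1** MDP-Preview

Draw an i.i.d. *schedule* $J_{1-2m},\dots,J_K$, where $J_s=j$ with probability $\rho_j$ and $J_s=0$ with the remaining probability. Call block $k$ *clean* if $J_{k-2m}=\dots=J_{k-1}=0$.

For $k=1,\dots,K$:

1. Compute $p_k=\arg\min_{p\in\mathcal P}\ \eta\sum_{s<k}\langle g_s,q(p)\rangle+\Psi(p)$ and $q_k=q(p_k)$. Set $b_k=q_{k-m}$, where $q_i=q_1$ for $i<1$.
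2. If some clean $s\ge1$ has $J_s\ne0$ and $s+J_s\le k\le s+m$, set $w_k=z_{s,J_s}$. We then say that $k$ is in the *preview launched by $s$*. Otherwise set $w_k=b_k$.
3. Follow $\pi[w_k]$ throughout block $k$.
4. If $k>m$ and $k$ is clean, set $g_k=\hat\ell_k\min\{1,2b_k/q_k\}$, with $\hat\ell_k$ from (3). Otherwise set $g_k=0$.

---

Blocks that launch previews are more than $2m$ apart, so step 2 is unambiguous. If $k$ is clean, none of the blocks $k-m,\dots,k$ is in a preview, and their policies are all known when block $k-m$ begins. At that moment the conditional law of $x_t$, for $t\in\mathcal I_k$, is
$$\nu_t=e_{y_{k-m}}P[b_{k-m}]^B\cdots P[b_{k-1}]^B\,P[b_k]^{t-t_k}.$$
With $\bar\nu_t=\max\{\nu_t,\mu[b_k]\}$, the loss estimate is
$$\hat\ell_k(x,a)=\frac1B\sum_{t\in\mathcal I_k}\frac{\ell_t(x,a)\,\mathbb I\{x_t=x,a_t=a\}}{\bar\nu_t(x)\,\pi[b_k](a|x)} .\tag{3}$$

Write $\delta_s=q_{s+1}-q_s$. We use two choices of the ingredients.

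*Version I.* Here $\mathcal P$ is the simplex over the $A^S$ deterministic policies, and
$$q(p)=\sum_\pi p(\pi)q^\pi,\qquad\psi(p)=\sum_\pi p(\pi)\ln p(\pi),\qquad\rho_1=\dots=\rho_m=\eta .$$
Let $f=p_{s+1}/p_s-1$, and let $[f]_c$ denote $f$ clipped to $[-c,c]$. Cut $f$ into slices and amplify each slice:
$$f_j=[f]_{j\eta/2}-[f]_{(j-1)\eta/2},\qquad z_{s,j}=q\Big(p_s\cdot\Big(1+\frac{f_j-\langle p_s,f_j\rangle}{\eta}\Big)\Big).\tag{4}$$
The argument of $q(\cdot)$ is a probability vector because $|f_j|\le\eta/2$.

*Version II.* Here $\mathcal P=\mathcal Q$ and $q(\cdot)$ is the identity. Set
$$n=\lceil\log_4(A\ln^2T)\rceil,\qquad \psi(q)=\sum_{\mathcal Z}\Big(n^2q\ln q-\frac{\ln q}{Am}\Big).$$
If $2n>m$, all $\rho_j$ vanish. Otherwise $\rho_n=4^n\eta$ is the only nonzero one, and $z_{s,n}=q_s+\delta_s/\rho_n$ whenever $|\delta_s|\le\rho_nq_s$. In every other case $z_{s,j}=q_s$.

In both versions $p_k$ has positive coordinates and $q_k>0$ on $\mathcal Z$. If $s$ is not clean, then $p_{s+1}=p_s$ and $z_{s,j}=q_s$.

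Several components come from earlier work.

- Delayed conditional importance weights are due to Neu et al. [18]. Optimization over occupancy measures is from [11, 23].
- The truncation in step 4 adapts the delay-adapted estimator of Jin et al. [15].
- Removing a logarithm by changing the regularizer goes back to Audibert and Bubeck [2]. A complexity of the form $S\ln A$ also arises for grouped arms [8].
- Hybrid regularizers were used against delays in [21, 24].
- Replacing a small sure move by a large rare one underlies the lazy algorithms of [13, 16], which were applied to sets of policies in [1, 7].

What we add to these is the sliced preview and the variance analysis that separates $A$ from the mixing time.

### C. Main result

**Theorem 1 (Regret under bandit feedback):** Suppose that A0 holds, and let $D=S(A+B\ln A)$. Run Version I with the smallest $m\ge2$ such that $4^{-m}\le\frac12\sqrt{D/T}$. For every $T\ge1$, every initial distribution and every reward sequence,
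$$\hat L_T\le125\sqrt{S(A+B\ln A)\,T}.$$
In particular, A1 alone gives $\hat L_T\le125\sqrt{2S(A+\tau\ln A)T}$.

Since $S\le1/\beta$, this is smaller than the bound of [18] by a factor of order at least $\tau\sqrt{\ln T}$ wherever that bound applies.

**Theorem 2 (Lower bound):** There is a universal $c>0$ with the following property. Let $S\ge12$, $A\ge2$, $\tau\ge2$ and $T\ge80\tau$. There are an initial distribution and a kernel, satisfying A1 and satisfying A2 with $\beta=1/(21S)$, on which every algorithm has
$$\hat L_T\ge c\min\Big\{T,\sqrt{S\big(A+\tau\ln\min\{A,S\}\big)T}\Big\}$$
for some reward sequence.

**Corollary 1:** In the range of Theorem 2, suppose that $A\le S$ or $\tau\ln A\le A$. Then the minimax regret of the worst kernel satisfying A1 is
$$\Theta\Big(\min\Big\{T,\sqrt{S(A+\tau\ln A)T}\Big\}\Big),$$
with universal constants. The same holds for $A\le S^\gamma$, with constants depending only on $\gamma$. Imposing A2 with any $\beta\le1/(21S)$ does not change the rate.

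Version I has exponentially many variables. The next result avoids this.

**Theorem 3 (Programs of polynomial size):** Suppose that A0 holds and $T\ge3$. Let $D'=D+Bn^2\ln(SA)$, and choose $m$ as in Theorem 1 with $D'$ in place of $D$. Then Version II, whose convex programs have at most $SA$ variables, satisfies $\hat L_T\le150\sqrt{D'T}$.

Consequently, running Version I when $A^S\le T$ and Version II otherwise uses at most $\max\{SA,T\}$ variables and gives
$$\hat L_T=O\Big(\sqrt{\big(D+B\ln^3(SA)\big)T}\Big).$$
This is $O(\sqrt{DT})$ when $A$ is at most polynomial in $S$.

### D. Discussion and future work

*a) The remaining gap:* If $A$ is superpolynomial in $S$ and $\tau\ln A\gg A$, our bounds differ by a factor $O(\sqrt{\ln A/\ln S})$. We do not close this gap. It does not grow with $T$ or $\tau$.

*b) Tuning and complexity:* The algorithm needs $P$, $B$ and $T$, and solves one convex program per block. We assume that these programs are solved exactly.

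*c) Assumptions on the dynamics:* Neu et al. [18] expected that a square-root bound would survive without one-step contraction. Theorem 1 shows this for all aperiodic unichain MDPs, though with a different algorithm from theirs. Periodic chains are not covered.

## V. Proofs

We begin with the lower bound, which is independent of the rest and has its own local notation. We then derive Theorem 1 from two propositions, prove those, and finish with Theorem 3.

### A. Proof of Theorem 2

We give one kernel for each of the two terms and use whichever yields the larger bound. Rewards are drawn at random before play. It suffices to bound the average regret against a policy that depends on this draw.

**The term $\sqrt{SAT}$.** Let the states be i.i.d. uniform, whatever the actions. Then A1 holds, and A2 holds with $\beta=1/S$. Draw independent uniform actions $\theta_x$. Given these, let the $r_t(x,a)$ be independent Bernoulli variables with means $\frac12+\Delta\mathbb I\{a=\theta_x\}$.

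Given the state sequence, the $n_x$ visits to $x$ form an $A$-armed bandit problem. By Auer et al. [3, Lemma A.1 and the proof of Theorem A.2], any algorithm plays $\theta_x$ at these visits at most
$$\frac{n_x}A+\frac{n_x}2\sqrt{-\frac{n_x}A\ln(1-4\Delta^2)}$$
times in expectation. Take $\bar n=2(1+T/S)$ and $\Delta^2=\min\{1,A/\bar n\}/32$. The display is then at most $3n_x/4$ whenever $n_x\le\bar n$. Markov's inequality gives $\mathbb P(n_{x_t}\le\bar n)\ge\frac12$ for every $t$. Hence the regret against $\theta$ is at least $\Delta T/8$, which has order $\min\{T,\sqrt{SAT}\}$.

**The term $\sqrt{\tau ST\ln\min\{A,S\}}$.** Put $N=\min\{A,\lfloor S/6\rfloor\}\ge2$, so that $\ln N\ge\frac15\ln\min\{A,S\}$. Treat the actions beyond $N$ as copies of action $N$.

*Step 1: the kernel.* The states form six stages.

- Stages 1 and 2 are single states, and play starts in stage 1.
- Stage 3 has $S_0=S-3N-2\ge S/3$ states, called *sources*.
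- Stages 4, 5 and 6 each have one state in each of $N$ *lanes*.

At every step the process resets to stage 1 with probability $1/\tau$, advances one stage with probability $1/\tau$, and otherwise stays in its state. Stage 6 advances to stage 1. On entering stage 3, the source is uniform. On advancing from a source under action $a$, a fair coin is tossed. The lane is $a$ on heads and uniform on tails, and it is kept through stage 6.

The resets give A1, because $1-1/\tau\le e^{-1/\tau}$. Under every policy, stage $i$ has stationary probability $2^{6-i}/63$. Each source thus has probability $8/(63S_0)$, and each lane state at least $1/(126N)$. This gives A2 with $\beta=1/(21S)$.

Let $\mathcal E$ consist of the stage sequence, the sources, the coins and the uniform lanes, continued indefinitely. The agent has no influence on $\mathcal E$.

*Step 2: the rewards.* Draw independent uniform $\theta_x\in\{1,\dots,N\}$ for the sources. Let $\alpha=e^{-1/\tau}$, and let $W_t\in\mathbb R^N$ be the stationary Gaussian process
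$$W_{t+1}=\alpha W_t+\sqrt{1-\alpha^2}\,\xi_t,$$
where $W_1,\xi_1,\xi_2,\dots$ are independent standard normal vectors. Hiding a gap in slowly moving noise is an idea of Cesa-Bianchi et al. [5]. The cancellation below resembles reward shaping [19].

Let $G$ be a sum of three independent geometric variables on $\{1,2,\dots\}$ with parameter $2/\tau$. With $\Phi$ the standard normal distribution function, define
$$c_j=\frac{\mathbb P(G=j)}{16},\qquad\lambda_j=\frac{\alpha^j}{\sqrt{2-\alpha^{2j}}},\qquad h_t(w)=\sum_{j=1}^{T-t}c_j\Phi(\lambda_jw).$$
Fix $\Delta\in(0,1]$. At time $t$, action $a$ at source $x$ earns $h_t(W_t(a)+\Delta\mathbb I\{a=\theta_x\})$. Lane $i$ of stage 6 earns $\Phi(-W_t(i))$. All other rewards are zero.

Suppose that $x_t$ is a source. Consider the event that the process advances at once, the coin shows heads, and at time $t+j$ the process is in stage 6 without having returned to stage 1. Each of stages 4 and 5 is left by advancing with probability $\frac12$, independently of the time spent there. The event therefore has probability
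$$\frac1\tau\cdot\frac12\cdot\frac14\cdot\frac\tau2\,\mathbb P(G=j)=c_j .$$
Also $\mathbb E[\Phi(-W_{t+j}(a))\mid W_t]=1-\Phi(\lambda_jW_t(a))$. So the stage-6 reward attributable to $a_t$ has conditional mean $\sum_{j\le T-t}c_j-h_t(W_t(a_t))$. Up to a constant, this cancels the immediate reward unless $a_t=\theta_{x_t}$. Rewards that follow tails do not depend on the agent.

This calculation applies both to the agent and to the policy $\theta$. The average regret against $\theta$ is therefore exactly
$$\mathbb E\sum_{t\le T:\ x_t\text{ a source}}\mathbb I\{a_t\ne\theta_{x_t}\}\,\gamma_t,\qquad \gamma_t=h_t\big(W_t(\theta_{x_t})+\Delta\big)-h_t\big(W_t(\theta_{x_t})\big)\ge0.\tag{5}$$
We have $\mathbb P(G\le3\tau)\ge\frac12$, and $e^{-3}/\sqrt2\le\lambda_j\le1$ for $j\le3\tau$. Hence, for a universal $c'>0$,
$$\gamma_t\ge c'\Delta\quad\text{if }t\le T/2\text{ and }|W_t(\theta_{x_t})|\le2.\tag{6}$$

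*Step 3: information.* A *visit* is a maximal stay in stage 3. Consider the first $M=\lfloor T/(80\tau)\rfloor$ visits. Visit $i$ has source $X_i$ and length $L_i$. Let $g_i^-$ and $g_i^+$ be the total lengths of the two stays immediately before it and the two immediately after it. None of these four stays is in stage 3 or 6. Put
$$\zeta_i=2+\frac\tau{g_i^-}+\frac\tau{g_i^+}+\frac{L_i}\tau,\qquad Z_x=\sum_{i\le M}\zeta_i\,\mathbb I\{X_i=x\}.$$
Given the order of the stages, the stays are independent geometric variables with parameter at most $2/\tau$. Two independent geometric variables with parameter $p$ satisfy $\mathbb E[1/(G_1+G_2-1)]=p$. Together with $\mathbb EL_i=\tau/2$, this gives $\mathbb E\zeta_i\le7$. The $X_i$ are i.i.d. uniform and independent of the stages, so
$$\mathbb EZ_{X_i}\le7(1+M/S_0).$$

Let $Y_t=W_t+\Delta e_{\theta_{x_t}}$ in stage 3 and $Y_t=W_t$ in stage 6, and call these times *informative*. Given $\mathcal E$, the actions depend only on past values of $Y$ and on the agent's own randomness.

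Fix $\mathcal E$, a source $x$, and $\theta_{x'}$ for $x'\ne x$. Let $\mathbb P_a$ be the law of the informative values through visit $M$ when $\theta_x=a$. Let $\mathbb P_0$ be their law with no shift at $x$. With $u_t=\mathbb I\{x_t=x\}$ and $t_0$ the first informative time, the Gaussian chain rule gives
$$\mathrm{KL}(\mathbb P_a\|\mathbb P_0)=\frac{\Delta^2}2\Big(u_{t_0}+\sum_{(s,t)}\frac{(u_t-\alpha^{t-s}u_s)^2}{1-\alpha^{2(t-s)}}\Big),$$
where the sum runs over consecutive informative times.

A term inside a visit to $x$ is at most $1-\alpha\le1/\tau$. A term entering or leaving such a visit is at most $1+\tau/(t-s)$. The other terms vanish. Thus $\mathrm{KL}(\mathbb P_a\|\mathbb P_0)\le\Delta^2Z_x/2$.

*Step 4: testing.* Choose
$$\Delta^2=\min\Big\{1,\frac{\ln N}{210(1+M/S_0)}\Big\}.$$
For $i\le M$, let $E_i$ be the event, determined by $\mathcal E$, that

- visit $M$ ends by time $T/2$;
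- $L_i\ge\tau/20$;
- $Z_{X_i}\le70(1+M/S_0)$.

The mean time between the ends of successive visits is $63\tau/16<4\tau$, and the first visit ends sooner on average. By Markov's inequality, the first and third conditions each fail with probability at most $0.1$. The second fails with probability at most $(2/\tau)(\tau/20)=0.1$. So $\mathbb P(E_i)\ge0.7$.

Condition on a value of $\mathcal E$ in $E_i$, and let $t$ belong to visit $i$. We use Fano's method, as in label-efficient prediction [6]. Let $\bar p$ be the conditional probability that $a_t=\theta_{X_i}$. By data processing and convexity, the binary relative entropy satisfies $\mathrm{kl}(\bar p,1/N)\le\frac16\ln N$.

On the other hand, $\mathrm{kl}(\frac34,1/N)>\frac16\ln N$. Indeed, the left side exceeds $0.13$ for $N=2$, and it exceeds $\frac34\ln N-0.57$ for $N\ge3$. Hence $\bar p\le\frac34$. Since $\mathbb P(|W_t(\theta_{X_i})|>2\mid\mathcal E)<0.05$, (6) shows that step $t$ contributes at least $c'\Delta/5$ to (5) in conditional expectation.

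Summing, the average regret is at least $0.7M\cdot(\tau/20)\cdot c'\Delta/5$. As $M\ge T/(160\tau)$, this has order $\Delta T$, that is, $\min\{T,\sqrt{\tau ST\ln N}\}$. ∎

### B. Proof of Theorem 1

The two propositions below hold for either version of the algorithm, provided that for every $s$
$$\varrho:=\sum_j\rho_j\le\frac1{2m^2},\qquad\sum_j\rho_j4^{1-j}\le4\eta,\tag{7}$$
$$\mathbb E\sum_j\rho_j\|z_{s,j}-q_s\|_1\le8\eta,\tag{8}$$
$$\mathbb E\sum_{i=1}^m\Big\|\delta_s-\sum_{j\le i}\rho_j(z_{s,j}-q_s)\Big\|_1\le40\eta.\tag{9}$$
These conditions say that previews are rare, are small on average, and reproduce the update $\delta_s$ with a total error independent of the number of lags. Lemma 5 verifies them for Version I.

**Proposition 1:** Assume (7). If $p^*\in\mathcal P$ satisfies $\Psi(p^*)-\Psi(p_1)\le\Gamma$, then
$$\mathbb E\sum_{k=1}^K\langle q_k-q(p^*),\bar\ell_k\rangle\le m+\frac{2\Gamma}\eta+124\eta K .$$

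**Proposition 2:** Assume (7)–(9). Then
$$\frac1B\,\mathbb E\sum_{t=1}^T\ell_t(x_t,a_t)-\mathbb E\sum_{k=1}^K\langle q_k,\bar\ell_k\rangle\le\frac43+62\eta K .$$

*Proof of Theorem 1:* If $T<16D$, then $\hat L_T\le T\le4\sqrt{DT}$. Assume therefore that $T\ge16D$. Then
$$\tfrac18\sqrt{D/T}<\eta\le\tfrac12\sqrt{D/T},\qquad B\le D/\ln2\le T/11,\qquad KB\le12T/11.\tag{10}$$

By A0, the expected loss of a policy $\pi$ at a step of block $k$ is within $4^{1-k}$ of $\langle q^\pi,\ell_t\rangle$. Its total expected loss is thus at least $B\min_{u\in\mathcal Q}\sum_k\langle u,\bar\ell_k\rangle-\frac43B$. Let $p^*$ be the point mass at a deterministic policy attaining this minimum. The two propositions give
$$\hat L_T\le B\Big(m+\frac83\Big)+\frac{2B\Gamma}\eta+186\,\eta KB.\tag{11}$$

The function $H$ is nonnegative and concave. Moreover $AH(1/A)\le1+\ln(1+A)\le4\ln A$ and $H(1)<2$. Jensen's inequality yields
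$$0\le-\sum_{\mathcal Z}\phi(q(x,a))\le4S\ln A+2SA/B\qquad(q\in\mathcal Q).\tag{12}$$
Since $-S\ln A\le\psi\le0$, we may take $\Gamma=5D/B$. Also $B(m+\frac83)\le D/\eta$. Thus
$$\hat L_T\le11D/\eta+203\eta T .$$
This expression is convex in $\eta$ and is below $125\sqrt{DT}$ at both endpoints of the range in (10). ∎

### C. General tools for the proofs of Propositions 1 and 2

Lemmas 1–4 hold for both versions and do not use (7)–(9). The first is a block form of [18, Lemma 5].

**Lemma 1:** For $u_0,\dots,u_h\in\mathcal Q$, a distribution $\nu$, and an integer $l\ge0$,
$$\big\|\nu P[u_0]^B\cdots P[u_{h-1}]^BP[u_h]^l-\mu[u_h]\big\|_1\le2\cdot4^{-h}+\sum_{i=1}^h4^{i-h}\|u_i-u_{i-1}\|_1 .$$

*Proof:* Let $\varepsilon_i$ be the distance from $\mu[u_i]$ after the first $i$ block factors. Then $\varepsilon_0\le2$, and A0 gives $\varepsilon_i\le\varepsilon_{i-1}/4+\|u_i-u_{i-1}\|_1$. The last factor does not increase the distance. ∎

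Let $\mathcal F_k$ be generated by the whole schedule and the trajectory up to and including $y_k$. Then $p_k$ is $\mathcal F_k$-measurable. Let $C_k$ be the indicator that block $k$ is clean, and define
$$\|v\|_{(k)}^2=\sum_{\mathcal Z}\frac{v(x,a)^2}{\phi''(2b_k(x,a))}.$$

**Lemma 2:** Let $k>m$, and write $\mathbb E_*=\mathbb E[\cdot|\mathcal F_{k-m}]$. On the event $C_k=1$:

(a) $\lambda_k(x,a):=\mathbb E_*\hat\ell_k(x,a)=B^{-1}\sum_{t\in\mathcal I_k}\ell_t(x,a)\nu_t(x)/\bar\nu_t(x)\le\bar\ell_k(x,a)$;

(b) $\mathbb E_*\|\hat\ell_k\|_{(k)}^2\le12$;

(c) $\mathbb E_*\big\|\mathbb E[\hat\ell_k|\mathcal F_s]-\lambda_k\big\|_{(k)}^2\le6\cdot4^{s-k}$ for $k-m\le s\le k$.

*Proof:* Abbreviate $b=b_k$, $\mu=\mu[b]$ and $\pi=\pi[b]$. Part (a) holds because $(x_t,a_t)$ has conditional law $\nu_t(x)\pi(a|x)$.

Keeping one term of $\phi''$ in (2) at a time, and using $b(x,a)\le\mu(x)$, we get
$$\sum_{\mathcal Z}\frac1{\mu\,\phi''(2b)}\le\sum_{\mathcal Z}\frac{2b(1+2Sb)}{S\mu}\le6,\qquad \sum_{\mathcal Z}\frac1{Bb\,\phi''(2b)}\le\sum_{\mathcal Z}\frac{2(1+2SAb)}{SA}\le6.\tag{13}$$

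For $t<t'$ in the block, the pair $(x,a)$ occurs at both times with conditional probability at most $\nu_t(x)\pi(a|x)^2$, since the second action is drawn afresh. Expanding the square in (3) therefore gives
$$\mathbb E_*\hat\ell_k(x,a)^2\le\frac1{B\,b(x,a)}+\frac1{\mu(x)} .$$
With (13), this proves (b).

For (c), let $\chi_t=\mathbb P(x_t=x|\mathcal F_s)$. Given $\mathcal F_{k-m}$, this is a function of $y_s$. There are $k-s$ full blocks between $y_s$ and block $k$, so by A0 its values differ by at most $4^{s-k}$. Its mean is $\nu_t(x)$. Hence
$$\mathbb E_*(\chi_t-\nu_t(x))^2=\mathbb E_*[\chi_t(\chi_t-\nu_t(x))]\le4^{s-k}\nu_t(x).$$
Coordinate $(x,a)$ of the vector in (c) equals $B^{-1}\sum_t\ell_t(x,a)(\chi_t-\nu_t(x))/\bar\nu_t(x)$. By Jensen's inequality, its second moment is at most $4^{s-k}/\mu(x)$. Now apply (13). ∎

To measure how fast the iterates move, put
$$\sigma_k=\langle g_k,q_k-q_{k+1}\rangle,\qquad U_k=\langle\nabla\psi(p_{k+1})-\nabla\psi(p_k),p_{k+1}-p_k\rangle,\qquad V_k=\langle\phi'(q_{k+1})-\phi'(q_k),\delta_k\rangle .$$
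We have $V_k\ge0$, and in both versions $U_k\ge\mathsf d(q_k,q_{k+1})$.

**Lemma 3:** For every $k$, conditionally on any schedule,
$$\mathbb E\sigma_k\le16\eta,\qquad\mathbb E[U_k+V_k]\le16\eta^2,\qquad\mathbb E\|\delta_k\|_1\le4\eta,\qquad\mathbb E\|\sqrt{q_{k+1}}-\sqrt{q_k}\|_2^2\le4\eta^2 .$$

*Proof:* All these quantities vanish unless $k>m$ and $k$ is clean. In that case, adding the first-order optimality conditions for $p_k$ and $p_{k+1}$ gives $U_k+V_k\le\eta\sigma_k$.

Because $g_k\ge0$, only coordinates with $q_{k+1}<q_k$ contribute positively to $\sigma_k$. On such a coordinate, the summand of $V_k$ is at least $\delta_k^2\phi''(q_k)$. By the Cauchy–Schwarz inequality,
$$\sigma_k^2\le V_k\sum_{\mathcal Z}\frac{g_k^2}{\phi''(q_k)}\le\eta\sigma_k\|\hat\ell_k\|_{(k)}^2 .$$
The last step uses the monotonicity of $\phi''$ where $q_k\le2b_k$, and that of $u^2\phi''(u)$ elsewhere. Thus $\sigma_k\le\eta\|\hat\ell_k\|_{(k)}^2$. Lemma 2(b) gives the first two claims, and (1) gives the other two. ∎

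The iterate $q_k$ depends on recent states, so it is correlated with $g_k$. The next lemma bounds the resulting bias.

**Lemma 4:** For $k>m$, $\ \mathbb E[C_k\langle q_k,\bar\ell_k\rangle-\langle q_k,g_k\rangle]\le30\eta$.

*Proof:* The expression vanishes when $C_k=0$. Put $\tilde q_s=\min\{q_s,2b_k\}$ for $k-m\le s\le k$. When $C_k=1$, we have $\langle q_k,g_k\rangle=\langle\tilde q_k,\hat\ell_k\rangle$, so the expression equals
$$\langle q_k-\tilde q_k,\bar\ell_k\rangle+\langle\tilde q_k,\bar\ell_k-\lambda_k\rangle+\langle\tilde q_k,\lambda_k-\hat\ell_k\rangle .$$

*First term.* The inequality $(u-2v)_+\le2(\sqrt u-\sqrt v)^2$ bounds it by $2\|\sqrt{q_k}-\sqrt{q_{k-m}}\|_2^2$. By Lemma 3, this has mean at most $8m^2\eta^2\le2\eta$.

*Second term.* Since $\tilde q_k\le2b_k$, Lemma 2(a) bounds it by
$$\frac2B\sum_{t\in\mathcal I_k}\sum_x\big(\mu[b_k](x)-\nu_t(x)\big)_+=\frac1B\sum_{t\in\mathcal I_k}\|\mu[b_k]-\nu_t\|_1 .$$
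By Lemmas 1 and 3, this has mean at most $2\eta+\frac43\cdot4\eta\le8\eta$.

*Third term.* Write $\tilde q_k=b_k+\sum_{s=k-m}^{k-1}(\tilde q_{s+1}-\tilde q_s)$. The contribution of $b_k$ has mean zero.

The increment $\tilde q_{s+1}-\tilde q_s$ is $\mathcal F_{s+1}$-measurable, so in its contribution we may replace $\hat\ell_k$ by $\mathbb E[\hat\ell_k|\mathcal F_{s+1}]$. In each coordinate, a nonzero clipped increment covers a subinterval of the unclipped one, and this subinterval lies below $2b_k$. Hence
$$\sum_{\mathcal Z}(\tilde q_{s+1}-\tilde q_s)^2\phi''(2b_k)\le V_s .$$
The Cauchy–Schwarz inequality, Lemma 2(c) and Lemma 3 bound the expected contribution of the third term by
$$\sum_{s=k-m}^{k-1}4\eta\cdot\sqrt6\cdot2^{s+1-k}\le20\eta .\qquad∎$$

**Lemma 5:** Version I satisfies (7)–(9).

*Proof:* Condition (7) follows from $m^34^{-m}\le\frac12$ and $\sum_j4^{1-j}\le\frac43$.

The map $q(\cdot)$ does not increase $\ell_1$ distances, and the slices in (4) satisfy $\sum_j|f_j|\le|f|$. Therefore
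$$\sum_j\eta\|z_{s,j}-q_s\|_1\le2\langle p_s,|f|\rangle=2\|p_{s+1}-p_s\|_1\le2\sqrt{U_s},$$
where we used $U_s=\mathsf d(p_s,p_{s+1})$. Lemma 3 now gives (8).

Next, $\sum_{j\le i}f_j=[f]_{i\eta/2}$ and $\langle p_s,f\rangle=0$. So the $i$th norm in (9) is at most $2\langle p_s,(|f|-i\eta/2)_+\rangle$. Comparing the sum with an integral and using $m\eta\le\frac14$, we have pointwise
$$\sum_{i=1}^m\Big(|f|-\frac{i\eta}2\Big)_+\le\frac{\min\{f^2,|f|/4\}}\eta\le\frac5{4\eta}\cdot\frac{f^2}{1+|f|}\le\frac5{4\eta}f\ln(1+f).$$
Since $\langle p_s,f\ln(1+f)\rangle=U_s$, the left side of (9) is at most $\frac5{2\eta}\mathbb EU_s\le40\eta$. ∎

### D. Proof of Proposition 1

Let $u=q(p^*)$. The be-the-leader inequality [16], which follows by induction from the optimality of each $p_{k+1}$, states that
$$\sum_k\langle g_k,q_{k+1}-u\rangle\le\Gamma/\eta .$$
Lemma 2(a) gives $\mathbb E\langle g_k,u\rangle\le\mathbb E[C_k\langle\bar\ell_k,u\rangle]$. Combining these facts with Lemmas 3 and 4,
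$$\sum_{k>m}\mathbb E[C_k\langle q_k-u,\bar\ell_k\rangle]\le\Gamma/\eta+46\eta K.\tag{14}$$

It remains to remove $C_k$. By (7),
$$\kappa:=\mathbb EC_k=(1-\varrho)^{2m}\ge1-2m\varrho\ge\tfrac12,\qquad \mathbb E|\kappa-C_k|\le4m\varrho .$$
The iterate $q_{k-2m}$ is computed before $J_{k-2m},\dots,J_{k-1}$ are used, so it is independent of $C_k$. Applying Lemma 3 conditionally on the schedule, we get
$$\mathbb E[(\kappa-C_k)\langle q_k-u,\bar\ell_k\rangle]=\mathbb E[(\kappa-C_k)\langle q_k-q_{k-2m},\bar\ell_k\rangle]\le4m\varrho\cdot8m\eta\le16\eta .$$
Add these inequalities to (14) and divide by $\kappa$. The first $m$ blocks contribute at most $m$. ∎

### E. Proof of Proposition 2

We first compare the incurred loss with the stationary loss of $w_k$, and then compare $w_k$ with $q_k$.

*Step 1.* Fix the schedule. If $k$ is in the preview launched by $s$, set $h_k=k-s-1$. Otherwise set $h_k=\min\{m,k-1\}$. We claim that $w_{k-h_k},\dots,w_k$ are $\mathcal F_{k-h_k}$-measurable.

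- In the first case, each of them is $z_{s,J_s}$ or an iterate $q_i$ with $i\le s$.
- In the second case, the delayed iterates have index at most $k-m$. Any preview meeting these blocks has ended before $k$, so its launching block $s$ satisfies $s+1\le k-m$.

We may therefore apply Lemma 1 conditionally on $\mathcal F_{k-h_k}$. As losses lie in $[0,1]$, their expectations differ by at most half the $\ell_1$ distance between the distributions. Summing over blocks gives
$$\mathbb E\Big[\frac1B\sum_t\ell_t(x_t,a_t)-\sum_k\langle w_k,\bar\ell_k\rangle\Big]\le\mathbb E\sum_k4^{-h_k}+\frac23\,\mathbb E\sum_{k\ge2}\|w_k-w_{k-1}\|_1.\tag{15}$$

Blocks outside previews contribute at most $\frac43+\eta K$ to the first sum on the right. A preview with $J_s=j$ contributes at most $\frac43\cdot4^{1-j}$. By (7), that sum has mean at most $\frac43+\frac{19}3\eta K$.

For the second sum, define $w'_k=q_s$ during the preview launched by $s$, and $w'_k=b_k$ otherwise. Because $b_{s+m}=q_s$, the sequence $w'_k$ runs through the iterates in nondecreasing order of index. Its total variation is thus at most $\sum_s\|\delta_s\|_1$. Passing from $w'$ to $w$ adds at most $2\|z_{s,J_s}-q_s\|_1$ for each preview.

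The variable $J_s$ is independent of $(p_s,p_{s+1})$. So Lemma 3 and (8) bound the expected variation of $w$ by $4\eta K+16\eta K$. The right side of (15) is therefore at most $\frac43+20\eta K$.

*Step 2.* Write $w_k-q_k=(w'_k-b_k)+(w_k-w'_k)-(q_k-b_k)$.

The first difference vanishes unless $k$ is in a preview, which has probability at most $m\varrho$. Given the schedule, it is a sum of at most $m$ increments $\delta_i$. By Lemma 3 and (7),
$$\mathbb E\|w'_k-b_k\|_1\le m\varrho\cdot4m\eta\le2\eta .$$

For the other two differences, recall that $z_{s,j}=q_s$ when $s$ is not clean. Collecting terms by $s$ gives
$$\sum_k\langle w_k-w'_k,\bar\ell_k\rangle=\sum_{s=1}^K\sum_{i=1}^m\sum_{j\le i}\mathbb I\{J_s=j\}\langle z_{s,j}-q_s,\bar\ell_{s+i}\rangle,$$
$$\sum_k\langle q_k-b_k,\bar\ell_k\rangle=\sum_{s=1}^K\sum_{i=1}^m\langle\delta_s,\bar\ell_{s+i}\rangle .$$
By the same independence, $\mathbb I\{J_s=j\}$ may be replaced by $\rho_j$ under the expectation. Condition (9) then bounds the difference of the two expectations by $40\eta K$. Hence
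$$\mathbb E\sum_k\langle w_k-q_k,\bar\ell_k\rangle\le42\eta K .$$
Adding the bound of Step 1 proves the proposition. ∎

### F. Proof of Theorem 3

As before, we may assume $T\ge16D'$, so that (10) holds with $D'$. Then $4^m<8\sqrt T$ and $T\ge32$. This gives $m\le\ln T$, and hence $4^n\ge Am^2$.

We verify (7)–(9) for Version II. Here
$$U_s=n^2\mathsf d(q_s,q_{s+1})+\frac1{Am}\sum_{\mathcal Z}\frac{\delta_s^2}{q_sq_{s+1}},$$
so Lemma 3 and (1) give $\mathbb E\|\delta_s\|_1^2\le16\eta^2/n^2$.

If $2n>m$, there are no previews. Conditions (7) and (8) are then trivial, and the left side of (9) is at most $4m\eta/n\le8\eta$.

Suppose that $2n\le m$. Then $\rho_n=4^{n-m}\le4^{-n}\le1/(2m^2)$ and $\rho_n4^{1-n}=4\eta$, which is (7). The left side of (8) is at most $\mathbb E\|\delta_s\|_1\le4\eta$.

Let $F$ be the event that $|\delta_s|>\rho_nq_s$ in some coordinate. On $F$ we have $U_s\ge\rho_n^2/(2Am)$. Markov's inequality gives
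$$\mathbb P(F)\le32Am/16^n\le16/m^3 .$$
The left side of (9) is thus at most
$$n\,\mathbb E\|\delta_s\|_1+m\sqrt{\mathbb E\|\delta_s\|_1^2\;\mathbb P(F)}\le20\eta .$$

Both propositions therefore apply. Let $u$ minimize $\sum_k\langle u,\bar\ell_k\rangle$ over $\mathcal Q$, and take $p^*=(1-\eta)u+\eta q_1$. This choice adds at most $\eta KB$ to (11). Since $p^*\ge\eta q_1$, (12) gives
$$\Psi(p^*)-\Psi(q_1)\le n^2\ln(SA)+\frac{SA\ln(1/\eta)}{Am}+\frac{5D}B\le\frac{7D'}B .$$
Hence $\hat L_T\le15D'/\eta+204\eta T\le150\sqrt{D'T}$.

Finally, if $A^S>T$, then $\ln T<S\ln A$, so $n=O(\ln(SA))$. Together with Theorem 1, this gives the second bound. If $A\le S^\gamma$, then $\ln^3(SA)\le(1+\gamma)^3\ln^3S=O(S)$, so the extra term is $O(D)$. ∎
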